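\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\pr}[1]{\mathbb{P}\!\left( #1 \right)}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\GapP}{\mathsf{GapP}}
\newcommand{\numP}{\#\mathsf{P}}
\newcommand{\CEP}{\mathsf{C_{=}P}}
\newcommand{\coCEP}{\mathsf{coC_{=}P}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\MODE}{\mathsf{MODE}}
\newcommand{\DIST}{\mathsf{DIST}}
\newcommand{\POS}{\mathsf{POS}}
\newcommand{\str}{\mathfrak{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Bayesian Network Specifications with Monotone Posteriors
Do Not Capture Monotone $\PP$ Unless $\NP^{\PP}\subseteq\PP/\poly$}
\author{Claude}
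\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
First-order Bayesian network specifications capture $\PP$ on fully observed finite structures. We ask whether every monotone property in $\PP$ has a specification whose posterior probability is monotone, and whether it has one whose definitions are positive, as in Lyndon's theorem. With built-in relations, the first answer is yes if and only if $\PT^{\PP}\subseteq\PP/\poly$, which we prove equivalent to $\NP^{\PP}\subseteq\PP/\poly$. The second is yes if and only if $\PP\subseteq\NP/\poly$. Without built-in relations these conditions remain necessary, while $\NP^{\PP}=\PP$ and $\NP=\PP$ respectively are sufficient. The proof also shows that $\PP$ is not closed under polynomial-time Turing reductions unless the polynomial hierarchy relative to $\PP$ collapses. Finally, both answers are unconditionally negative if hidden random predicates are limited to an arity $k\geq 2$ and input predicates may have arity $3k+1$.
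\end{abstract}

\section{Introduction}

This note determines when a monotone decision made by a Bayesian network can be obtained from a monotone probability. Cozman \cite{Cozman} proved the analogue of Fagin's theorem for first-order Bayesian network specifications: by comparing a posterior probability with $1/2$, they accept exactly the properties in $\PP$. We study the analogue of Lyndon's theorem.

Suppose that a property is preserved when facts are added to the input. A modeler usually guarantees this by making every influence of the input positive, or at least by making the posterior grow with the input. For $\NP$, the corresponding restriction costs nothing. We show that for $\PP$ each of the two restrictions loses expressive power unless a complexity hierarchy collapses. When built-in relations are allowed, the conditions are exact:
\begin{itemize}
\item monotone posteriors suffice if and only if $\PT^{\PP}\subseteq\PP/\poly$, and also if and only if $\NP^{\PP}\subseteq\PP/\poly$ (Theorem \ref{theorem:Dist});
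\item positive definitions suffice if and only if $\PP\subseteq\NP/\poly$ (Theorem \ref{theorem:Pos}).
\end{itemize}
The first condition is the nonuniform version of the old question of whether $\PP$ is closed under Turing reductions. We also obtain a result on the uniform question: such closure would collapse the polynomial hierarchy relative to $\PP$ (Corollary \ref{corollary:Turing}).

Some hypothesis is unavoidable in these separations, since both restrictions are harmless if $\NP=\PP$. None is needed when the arity of the hidden predicates is bounded and that of the input is large enough (Theorem \ref{theorem:Arity}). Throughout, inputs are fully observed structures.

Section \ref{section:Background} reviews earlier work and the results we use. Section \ref{section:Notions} defines the three kinds of monotonicity and a related class of languages. Section \ref{section:Main} proves the equivalences, and Section \ref{section:Arity} treats bounded arity.

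\section{Background}\label{section:Background}

Vocabularies are finite and relational, and domains are finite and nonempty. An ordered structure with $n$ elements is encoded by $0^n1$ followed by the truth tables of its predicates. We identify an isomorphism-closed set of structures with the language of all its encodings. Write $\str\leq\mathfrak{B}$ if the two structures have the same domain and each relation of $\str$ is contained in the corresponding relation of $\mathfrak{B}$. Strings of equal length are compared bit by bit. A set of structures is {\em monotone} if it is closed upwards.

Lyndon's theorem says that a monotone first-order sentence is equivalent to a positive one. On finite structures it fails for first-order logic \cite{AG} and holds for existential second-order logic \cite{Stewart}. For Bayesian networks, positive influences were introduced by Wellman \cite{Wellman}. Van der Gaag, Bodlaender and Feelders \cite{GBF} distinguished monotonicity in distribution from monotonicity in mode, and studied the complexity of testing them. Cozman and Mau\'a \cite{CM18,CM19} developed the complexity theory and finite model theory of specifications.

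The class $\PP$ is closed under Boolean operations \cite{BRS} and under truth-table reductions \cite{FR}. Relative to some oracle it is not closed under Turing reductions \cite{Beigel}. We know of no earlier result that derives the collapse of a hierarchy from Turing closure, and of no earlier study of Lyndon's theorem for $\PP$.

A function is in $\GapP$ if it is a difference of two $\numP$ functions. It is in $\GapP/\poly$ if it has the form $z\mapsto g(z,a_{|z|})$, where $g\in\GapP$ and the {\em advice} strings $a_\ell$ have polynomial length. The suffix $/\poly$ has the same meaning for other classes. The polynomial hierarchy is $\PH$, and its second level is $\Sigma_2$. We use the following known facts.

\begin{enumerate}
\item[(F1)] $\GapP$ is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms. Its functions can be computed in polynomial time with a $\PP$ oracle. The languages in $\PP$, $\CEP$ and $\coCEP$ are those defined by $g>0$, $g=0$ and $g\neq0$ respectively, for $g\in\GapP$ \cite{FFK}. Every language in $\NP^{\PP}$ has the form $\{x:\exists y\ (x,y)\in L'\}$, with $|y|$ a polynomial in $|x|$ and $L'\in\CEP\subseteq\PP$ \cite{Toran}.

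\item[(F2)] For each $\numP$ function $f$ on ordered structures, there is a first-order sentence with additional predicates such that $f$ counts the interpretations of those predicates that satisfy it \cite{SST}.

\item[(F3)] Given $b$ and $q$, one can compute in time polynomial in $b+q$ integer polynomials $P$ and $Q$ such that $Q(y)>0$ and $|P(y)/Q(y)-\mathrm{sgn}(y)|\leq2^{-q}$ for all integers $y$ with $1\leq|y|\leq2^b$ \cite{BRS}.

\item[(F4)] A $\numP$ function can be approximated within the factor $1.1$ in polynomial time with a $\Sigma_2$ oracle \cite{Stockmeyer}. Also, nondeterministic circuits of polynomial size can accept all inputs on which a $\numP$ function is at least a given $T>0$, while rejecting those on which it is at most $T/2$. (Amplify the protocol of \cite{GS} and fix its coins.)

\item[(F5)] The characteristic function of every language in $\PH$ is in $\GapP/\poly$ \cite{TO,Tarui}; see also \cite{FFK}.
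\end{enumerate}

We mostly need (F3) in the following form, familiar from postselection \cite{Aaronson}. Let $L\in\PP$ be defined by $g>0$, and let $q$ be any polynomial in the input length. Evaluate $P$ and $Q$ at the odd number $2g(x)-1$, and put
\[
w_1(x)=(Q+P)^2,\qquad w_0(x)=(Q-P)^2,\qquad d(x)=w_0(x)+w_1(x)\geq1.
\]
These are nonnegative $\GapP$ functions. Regard $w_1(x)$ and $w_0(x)$ as the {\em weights} of the answers ``yes'' and ``no'' to the query ``$x\in L$?''. The wrong answer has weight at most $2^{-q}d(x)$. For queries $x_1,\dots,x_m$ of equal length, give the answer vector $\beta\in\{0,1\}^m$ the weight $\prod_iw_{\beta_i}(x_i)$. The total weight is then $\prod_id(x_i)$, and the incorrect vectors together carry at most a fraction $m2^{-q}$ of it.

Two more facts are used only in Section \ref{section:Arity}.

\begin{enumerate}
\item[(F6)] Let $f$ be computed by a circuit of fixed depth and size $S\geq2$, with negations and with conjunctions and disjunctions of unbounded fan-in. Independently for each variable, leave it free with probability $\rho$, and otherwise fix it to a fair random bit. The restricted function needs decision trees of depth at least $d$ with probability at most $(\rho\lambda)^d$, where $\lambda$ is polylogarithmic in $S$. This form of the switching lemma \cite{Hastad} is proved in \cite{HMS}.

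\item[(F7)] Suppose that a real polynomial takes values in $[0,v]$ at $w+1$ consecutive integers, and that its derivative is at least $c>0$ somewhere between the first and the last. Then its degree is at least $\sqrt{cw/(c+v)}$. This is due to Ehlich and Zeller and to Rivlin and Cheney; see \cite{NS}.
\end{enumerate}

\section{Monotone specifications and separable languages}\label{section:Notions}

\subsection{Three kinds of monotone specification}

Following \cite{Cozman}, a {\em specification} is a finite acyclic directed graph whose nodes are predicates. Each root has a rational probability, with which its groundings are independently true. Each other node is defined from its parents by a first-order formula with equality.

The {\em input} predicates are roots with probabilities strictly between $0$ and $1$, and the remaining roots are {\em hidden}. Two predicates $A$ and $B$ of arity zero, not among the inputs, are distinguished. We require $\pr{B\mid\str}>0$ for every structure $\str$ over the input vocabulary. The {\em posterior} is
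\[
\pi(\str)=\pr{A\mid B,\str},
\]
and $\str$ is {\em accepted} if $\pi(\str)>1/2$.

These conventions lose no posteriors. A set of conditioned or conditioning predicates can be merged into one by universal quantification. To observe a defined predicate, one adds a fresh input root and lets $B$ assert that the two agree.

After clearing denominators, each configuration $y$ of the hidden roots has a nonnegative integer weight $\mu(y)$. Therefore
\begin{equation}\label{equation:Ratio}
\pi=\frac{U}{Z},\qquad
U(\str)=\sum_{y:\ (\str,y)\models A\wedge B}\mu(y),\qquad
Z(\str)=\sum_{y:\ (\str,y)\models B}\mu(y),
\end{equation}
where $U,Z\in\numP$ and $Z\geq1$. We use Cozman's theorem in the version for fully observed inputs, mentioned at the end of his note.

\begin{Theorem}[\cite{Cozman}]
An isomorphism-closed set of structures is the set accepted by some specification exactly when it belongs to $\PP$.
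\end{Theorem}

Call a specification {\em positive} if it meets two conditions. First, $B$ is not a descendant of an input predicate. Second, when the definitions are written with $\neg,\wedge,\vee,\exists,\forall$, the input predicates and their descendants occur only under an even number of negations. Other predicates may be negated freely. We compare three classes of isomorphism-closed sets:
\begin{itemize}
\item $\MODE$ consists of the monotone sets accepted by specifications, that is, the monotone sets in $\PP$;
\item $\DIST$ consists of the sets accepted by specifications with a {\em monotone posterior}, meaning that $\str\leq\mathfrak{B}$ implies $\pi(\str)\leq\pi(\mathfrak{B})$;
\item $\POS$ consists of the sets accepted by positive specifications.
\end{itemize}
The first two names follow the terminology of \cite{GBF}. In a positive specification, for each fixed $y$, the truth value of $A$ is monotone in the input and that of $B$ is constant. Hence
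\[
\POS\subseteq\DIST\subseteq\MODE.
\]
Lyndon's theorem for specifications is the statement $\POS=\MODE$. The class $\DIST$ bounds every fragment of specifications that guarantees a monotone posterior, however it uses negation and conditioning.

A specification {\em with built-in relations} works on the domains $\{1,\dots,n\}$. Its definitions may mention further predicates, whose interpretations are fixed arbitrarily for each $n$. The functions $U$ and $Z$ are then in $\numP/\poly$. We write $\POS^*$ and $\DIST^*$ for the resulting classes of isomorphism-closed sets.

The next lemma is Cozman's summation over linear orders, arranged so that no conditioning is needed.

\begin{Lemma}\label{lemma:Gap}
Let $\cS$ be isomorphism-closed. Suppose that a function $F$ is nondecreasing on the encodings of each length, and is positive on an encoding exactly when that encoding lies in $\cS$. If $F\in\GapP$ then $\cS\in\DIST$. If $F\in\GapP/\poly$ then $\cS\in\DIST^*$.
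\end{Lemma}
\begin{proof}
Write $F=f^+-f^-$ with $f^\pm\in\numP$, and take sentences $\phi^\pm$ from (F2). We may assume that they have the same additional predicates, by requiring unused ones to be empty. Make these predicates, a binary predicate $<$, and two predicates $C,C'$ of arity zero into hidden roots with probability $1/2$. Let $\psi^\pm$ say that $<$ is a linear order and $\phi^\pm$ holds. Let $B$ be always true, and define
\begin{equation}\label{equation:Query}
A\Leftrightarrow\bigl(C\wedge(\psi^+\vee C')\bigr)\vee\bigl(\neg C\wedge\neg\psi^-\wedge C'\bigr).
\end{equation}
Then
\[
\pi(\str)=\frac12+\frac{\pr{\psi^+\mid\str}-\pr{\psi^-\mid\str}}{4}
=\frac12+c_n\sum_{<}F(\str,<),
\]
where the sum is over linear orders and $c_n>0$ depends only on the domain size. Every summand is monotone in $\str$, and is positive exactly when $\str\in\cS$. For the second claim, use a built-in order and store the advice in built-in relations.
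\end{proof}

\subsection{Separable languages}

A nonnegative function $h$ {\em separates} a language $L$ at length $\ell$ if there is $T>0$ such that, for all $z\in\{0,1\}^\ell$,
\begin{equation}\label{equation:Separate}
z\in L\ \Longrightarrow\ h(z)\geq T,\qquad\qquad z\notin L\ \Longrightarrow\ h(z)\leq T/2.
\end{equation}
Call $L$ {\em separable} if some nonnegative function in $\GapP/\poly$ separates it at every length. This is a nonuniform version of Vyalyi's class $\mathsf{A_0PP}$ \cite{Vyalyi}, also known as $\mathsf{SBQP}$ \cite{Kuperberg}.

We can take $T$ to be an integer of polynomial length, namely the least value of $h$ on $L$ at that length, or a large number if there is none. So $T$ can be included in the advice. By squaring, we can also assume that the underlying $\GapP$ function is nonnegative for every advice string.

Separation is useful because it survives summation, as in Vyalyi's work. If $Y$ is a set of at most $2^m$ strings of length $\ell$, then (\ref{equation:Separate}) shows that the integer
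\begin{equation}\label{equation:Sum}
2\sum_{z\in Y}h(z)^{m+2}-T^{m+2}
\end{equation}
is positive when $Y$ meets $L$, and negative otherwise.

\begin{Lemma}\label{lemma:Sufficient}
Let $\cS$ be monotone and isomorphism-closed.
\begin{enumerate}
\item[(i)] If $\cS\in\NP$ then $\cS\in\POS$. If $\cS\in\NP/\poly$ then $\cS\in\POS^*$.
\item[(ii)] If $\cS\in\coCEP$ then $\cS\in\DIST$.
\item[(iii)] If $\cS$ is separable then $\cS\in\DIST^*$.
\item[(iv)] If $\cS$ is separable, $\cS\in\PP$ and $\NP^{\PP}=\PP$, then $\cS\in\DIST$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) This is the usual argument for monotone $\NP$. By Fagin's theorem \cite{Immerman}, $\cS$ is defined by a sentence $\exists\bar R\,\phi(\sigma,\bar R)$, where $\sigma$ is the input vocabulary. In the nonuniform case $\phi$ uses built-in relations. Take fair hidden roots $\bar R$, a copy $\sigma'$ of $\sigma$, and $C$ of arity zero. Let $B$ be always true, and define
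\[
A\Leftrightarrow C\vee\Bigl(\phi(\sigma',\bar R)\wedge\bigwedge_{r\in\sigma}\forall\bar x\,\bigl(\neg r'(\bar x)\vee r(\bar x)\bigr)\Bigr).
\]
This specification is positive. It accepts $\str$ exactly when some $\str'\leq\str$ lies in $\cS$, that is, when $\str\in\cS$.

(ii) The length of an encoding determines the domain size. Hence an encoding $x$ lies in $\cS$ exactly when some string $z\leq x$ does. If $\cS$ is defined by $g\neq0$, apply Lemma \ref{lemma:Gap} to $F(x)=\sum_{z\leq x}g(z)^2$.

(iii) Apply Lemma \ref{lemma:Gap} to the function $F(x)$ given by (\ref{equation:Sum}) with $Y=\{z:z\leq x\}$ and $m=|x|$.

(iv) Let $F_a(x)$ be the function in (iii), computed with an arbitrary advice string $a$ of the prescribed length. It is in $\GapP$ as a function of $(a,x)$, and it is nondecreasing in $x$ for every $a$. Let $2^b$ bound its absolute value, with $b$ polynomial in $|x|$.

Let $a^*$ be the first advice string for which (\ref{equation:Separate}) holds at length $|x|$. Given that length in unary, the bits of $a^*$ can be decided in $\PH^{\PP}$, which equals $\PP$ by the hypothesis. Treat $a$ as an answer vector for these bits. By (F3) there is a nonnegative $\GapP$ weight $W(a)$, depending on $x$ only through $|x|$, such that $\sum_{a\neq a^*}W(a)<2^{-b}W(a^*)$. The function $\sum_aW(a)F_a(x)$ is in $\GapP$ and is nondecreasing. It has the sign of $F_{a^*}(x)$, because $|F_{a^*}(x)|\geq1$. Lemma \ref{lemma:Gap} applies.
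\end{proof}

\section{$\DIST^*$ contains $\MODE$ if and only if $\PT^{\PP}\subseteq\PP/\poly$}\label{section:Main}

We show that both conditions in this heading amount to the separability of every language in $\PP$.

The first step extracts a factor of two from a monotone posterior. The posterior may be exponentially close to $1/2$, and its distance from $1/2$ may vary enormously with the input. A vote among three inputs lets us measure all these distances against the smallest one. The lemma is similar in spirit to Sherstov's extraction of rational approximations from sign representations of conjunctions \cite{Sherstov}.

\begin{Lemma}\label{lemma:Voters}
Let $X=\{0,1\}^N$, with least element $\mathbf{0}$ and greatest element $\mathbf{1}$. Let $s:X\to\{0,1\}$ satisfy $s(\mathbf{0})=0$ and $s(\mathbf{1})=1$. Suppose that $\pi:X^3\to\mathbb{R}$ is nondecreasing and that
\[
\pi(x_1,x_2,x_3)>1/2\iff s(x_1)+s(x_2)+s(x_3)\geq2.
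\]
Then two of the arguments can be fixed so that the resulting function $p:X\to\mathbb{R}$ has one of the following properties, for some $t>0$:
\begin{enumerate}
\item[(i)] $\Delta(x)=p(x)-p(\mathbf{0})$ is at least $2t$ if $s(x)=1$, and lies in $[0,t]$ if $s(x)=0$;
\item[(ii)] $\Delta(x)=p(\mathbf{1})-p(x)$ is at least $2t$ if $s(x)=0$, and lies in $[0,t]$ if $s(x)=1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Choose $\theta>1/2$ so that $\pi$ takes no value in $(1/2,\theta]$. Call a triple {\em split} if it is a permutation of $(x,\mathbf{0},\mathbf{1})$ for some $x$. On such a triple, $\pi>\theta$ exactly when $s(x)=1$. Let $t>0$ be the minimum of $|\pi-\theta|$ over all split triples. Permuting the arguments of $\pi$ changes neither the hypotheses nor $t$.

Suppose that the minimum is attained below $\theta$. We may assume that $\pi(\mathbf{0},u,\mathbf{1})=\theta-t$, so $s(u)=0$. Put $p(x)=\pi(x,u,\mathbf{1})$. If $s(x)=0$, then $\theta-t=p(\mathbf{0})\leq p(x)<\theta$. If $s(x)=1$, then $p(x)\geq\pi(x,\mathbf{0},\mathbf{1})\geq\theta+t$. This gives (i).

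Otherwise we may assume that $\pi(\mathbf{1},\mathbf{0},u)=\theta+t$, so $s(u)=1$. Put $p(x)=\pi(x,\mathbf{0},u)$. If $s(x)=1$, then $\theta<p(x)\leq p(\mathbf{1})=\theta+t$. If $s(x)=0$, then $p(x)\leq\pi(x,\mathbf{0},\mathbf{1})\leq\theta-t$. This gives (ii).
\end{proof}

Next we attach a monotone property $\cV(K)$ of directed graphs to an arbitrary language $K$. For $x\in\{0,1\}^{2\ell}$ with $\ell\geq1$, let $s_K(x)=1$ if $x$ has more than $\ell$ ones, or if $x=z\bar z$ with $z\in K$. Here $\bar z$ is the bitwise complement of $z$. Otherwise let $s_K(x)=0$. The function $s_K$ is monotone.

A directed graph on $n$ vertices, with loops allowed, belongs to $\cV(K)$ in either of two cases:
\begin{enumerate}
\item it has more than $\binom{n}{2}$ arcs that are not loops;
\item those arcs form a strict linear order, $n=6\ell$, and the loops, read along the order, spell $x_1x_2x_3$ with $|x_i|=2\ell$ and $\sum_is_K(x_i)\geq2$.
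\end{enumerate}
Adding a loop preserves both cases, and adding any other arc to a member gives the first case. So $\cV(K)$ is monotone, and it is clearly isomorphism-closed. If $K\in\PP$ then $\cV(K)\in\PP$, by closure under union and intersection. The same holds for $\coCEP$, where sums of squares give unions and products give intersections.

\begin{Lemma}\label{lemma:Necessary}
If $\cV(K)\in\DIST^*$, there is a nonnegative function in $\GapP/\poly$ that, at each length, separates either $K$ or its complement. If $\cV(K)\in\POS^*$, then at each length either $K$ or its complement has a nondeterministic circuit of polynomial size.
\end{Lemma}
\begin{proof}
Fix $\ell\geq1$. Restrict the posterior to the graphs on $\{1,\dots,6\ell\}$ that consist of the natural strict order together with some loops, and apply Lemma \ref{lemma:Voters} with $s=s_K$. The function $z\mapsto\Delta(z\bar z)$, which we write as $\Delta(z)$, separates $K$ or its complement.

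Put into the advice the two fixed arguments, their positions, the case that holds, and the constant $p(\mathbf{0})$ or $p(\mathbf{1})$. By (\ref{equation:Ratio}), this constant is a fraction $u/v$ of polynomial length, with $v>0$. Also $p(z\bar z)=U(z)/Z(z)$ with $U,Z\in\numP/\poly$. Therefore
\[
G(z)=vZ(z)\Delta(z)=\pm\bigl(vU(z)-uZ(z)\bigr)
\]
is a nonnegative function in $\GapP/\poly$.

It remains to cancel the factor $Z(z)$, which comes from conditioning. Let $\tilde Z(z)$ be the approximation given by (F4), and let $e(z)$ be the integer nearest to $3\log_2\tilde Z(z)$. Then
\[
1/2\leq Z(z)^3\,2^{-e(z)}\leq2,
\]
and $0\leq e(z)\leq R$ for some $R$ polynomial in $\ell$. Given the advice, the relation $e(z)=j$ is in $\PH$. By (F5), the function $2^{R-e(z)}=\sum_j2^{R-j}[e(z)=j]$ is in $\GapP/\poly$. So is
\[
h(z)=G(z)^3\,2^{R-e(z)}.
\]
If $\Delta(z)\geq2t$ then $h(z)\geq4\cdot2^Rv^3t^3$, and if $\Delta(z)\leq t$ then $h(z)\leq2\cdot2^Rv^3t^3$. This proves the first claim.

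Now let the specification be positive. Then $Z$ does not depend on the input, and $\Delta(z)=\pi(\mathfrak{B})-\pi(\str)$ for graphs $\str\leq\mathfrak{B}$ computable from $z$ and the advice. Thus $Z\Delta(z)$ is the total weight of the hidden configurations that satisfy $B$, make $A$ true on $\mathfrak{B}$, and make $A$ false on $\str$. This is a function in $\numP/\poly$, and the second part of (F4) applies.
\end{proof}

To remove the choice between $K$ and its complement, we use the language
\[
L^\pm=\{0z:z\in L\}\cup\{1z:z\notin L\}.
\]
The conditions $z\in L$, $0z\in L^\pm$ and $1z\notin L^\pm$ are equivalent. So either alternative for $L^\pm$ at length $\ell+1$ gives a separating function, or a circuit, for $L$ at length $\ell$.

The second step derives separability from Turing closure. The weights in (F3) fail to separate a language only because the total weight $d(x)$ varies with $x$. We make its logarithm nearly constant by a random self-reduction. The reduction along lines is due to Beaver and Feigenbaum \cite{BF}. Using it to equalize a statistic across instances is an idea of Feigenbaum and Fortnow \cite{FF}. Shaltiel and Umans \cite{SU} used that idea to turn circuits with nonadaptive $\NP$ queries into nondeterministic circuits.

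\begin{Lemma}\label{lemma:Equalize}
If $\PT^{\PP}\subseteq\PP/\poly$, then every language in $\PP$ is separable.
\end{Lemma}
\begin{proof}
Let $L=\{z:g(z)>0\}$ with $g\in\GapP$, and fix $\ell\geq1$. Choose a prime $p$ with $b$ bits, where $b$ is polynomial in $\ell$, such that $p>\ell+1$ and $p>2|g(z)|$ for all $z\in\{0,1\}^\ell$. For $x\in\mathbb{F}_p^\ell$, put
\[
\hat g(x)=\sum_{z\in\{0,1\}^\ell}g(z)\prod_{i=1}^{\ell}\bigl(x_iz_i+(1-x_i)(1-z_i)\bigr)\bmod p.
\]
This polynomial has degree at most $\ell$ and agrees with $g$ modulo $p$ on $\{0,1\}^\ell$. Before reduction modulo $p$, the sum is a $\GapP$ function. Hence the language
\[
\Lambda=\{(p,x,i):\text{the $i$th bit of $\hat g(x)$ is $1$}\}
\]
is in $\PT^{\PP}$, and so in $\PP/\poly$.

Encode all triples for our $\ell$ and $p$ with the same length, so that they share one advice string. By (F3), answers to these queries have weights in $\GapP/\poly$, where a wrong answer carries at most a fraction $1/(4b(\ell+1))$ of the total $d(p,x,i)$. Put $\delta(x)=\prod_{i=1}^bd(p,x,i)$.

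For $z\in\{0,1\}^\ell$ and $s\in\mathbb{F}_p^\ell$, query all bits of $\hat g(z+us)$ for $u=1,\dots,\ell+1$. From any answer vector, interpolate a polynomial of degree at most $\ell$ in $u$ and evaluate it at $u=0$. Call the vector {\em accepting} if the result, taken in $(-p/2,p/2)$, is positive. The correct vector yields $g(z)$.

Let $W(z,s)$ be the total weight of the accepting vectors. It is a nonnegative $\GapP$ function of $z$, $s$ and the advice. The total weight of all vectors is
\[
D(z,s)=\prod_{u=1}^{\ell+1}\delta(z+us),
\]
and the correct vector carries at least three quarters of it. Therefore
\begin{equation}\label{equation:Quarter}
z\in L\ \Longrightarrow\ W(z,s)\geq\tfrac34D(z,s),\qquad
z\notin L\ \Longrightarrow\ W(z,s)\leq\tfrac14D(z,s).
\end{equation}

If $s$ is uniformly distributed, then so is each point $z+us$. Consequently
\[
\eta=\mathbb{E}_s\log_2D(z,s)=(\ell+1)\,\mathbb{E}_x\log_2\delta(x)
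\]
does not depend on $z$. Moreover $0\leq\log_2D(z,s)\leq R$ for a positive integer $R$ polynomial in $\ell$.

Let $k=32R^2(\ell+4)$, and draw $s_1,\dots,s_k$ independently and uniformly. Put $D^*(z)=\prod_jD(z,s_j)$. By Hoeffding's inequality and a union bound,
\[
\bigl|\log_2D^*(z)-k\eta\bigr|\leq k/8\qquad\text{for all }z\in\{0,1\}^\ell,
\]
except with probability at most $2^{\ell+1}e^{-(\ell+4)}<1/10$. Add to the advice a choice of $s_1,\dots,s_k$ with this property. Every $D^*(z)$ is now within a factor $2^{k/4}$ of $D^*(0^\ell)$. Define
\[
h(z)=4^k\prod_{j=1}^kW(z,s_j),\qquad T=2^{1+k/4}D^*(0^\ell).
\]
By (\ref{equation:Quarter}), if $z\notin L$ then $h(z)\leq D^*(z)\leq T/2$. If $z\in L$, then
\[
h(z)\geq3^kD^*(z)\geq3^k2^{-k/4}D^*(0^\ell)\geq T.
\]
So $h$ separates $L$ at length $\ell$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{theorem:Dist}
The following statements are equivalent.
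\begin{enumerate}
\item[(a)] $\MODE\subseteq\DIST^*$: every monotone isomorphism-closed set in $\PP$ is accepted by a specification with built-in relations and a monotone posterior.
\item[(b)] Every language in $\PP$ is separable.
\item[(c)] $\NP^{\PP}\subseteq\PP/\poly$.
\item[(d)] $\PT^{\PP}\subseteq\PP/\poly$.
\end{enumerate}
The equivalence remains true if (a) is restricted to sets of directed graphs. Without built-in relations, $\NP^{\PP}=\PP$ implies $\MODE=\DIST$, which in turn implies (a)--(d).
\end{Theorem}
\begin{proof}
Assume (a) for directed graphs, and let $L\in\PP$. Then $L^\pm\in\PP$, so $\cV(L^\pm)\in\MODE$. By Lemma \ref{lemma:Necessary}, $L$ is separable. Thus (a) implies (b). The converse, for all vocabularies, is Lemma \ref{lemma:Sufficient}(iii).

Assume (b). Write a language in $\NP^{\PP}$ as $\{x:\exists y\in\{0,1\}^m\ (x,y)\in L'\}$ with $L'\in\PP$, using (F1). Encode pairs so that their length depends only on $|x|$. Expression (\ref{equation:Sum}), for a function separating $L'$ and for $Y=\{(x,y):y\in\{0,1\}^m\}$, is in $\GapP/\poly$. It is positive exactly on the given language, which proves (c). Clearly (c) implies (d), and (d) implies (b) by Lemma \ref{lemma:Equalize}.

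If $\NP^{\PP}=\PP$, then (b) holds, and Lemma \ref{lemma:Sufficient}(iv) gives $\MODE=\DIST$. That equality implies (a), because $\DIST\subseteq\DIST^*$.
\end{proof}

\begin{Corollary}\label{corollary:Turing}
If $\PP$ is closed under polynomial-time Turing reductions, then $\PH^{\PP}=\BPP^{\PP}$. In particular, the polynomial hierarchy relative to $\PP$ collapses to its second level.
\end{Corollary}
\begin{proof}
Now $\Lambda\in\PP$ in the proof of Lemma \ref{lemma:Equalize}, so the only advice consists of $p$, $s_1,\dots,s_k$ and $T$. A randomized polynomial-time machine can sample the prime and the directions, and compute $T$ with a $\PP$ oracle. The result is valid advice with probability at least $2/3$. The machine then evaluates (\ref{equation:Sum}) with the oracle, as in the proof of (c). Hence $\NP^{\PP}\subseteq\BPP^{\PP}$. The implication from $\NP\subseteq\BPP$ to $\PH=\BPP\subseteq\Sigma_2$ \cite{Zachos} holds relative to every oracle.
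\end{proof}

The same lemmas settle Lyndon's theorem itself.

\begin{Theorem}\label{theorem:Pos}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\MODE\subseteq\POS^*$: every monotone isomorphism-closed set in $\PP$ is accepted by a positive specification with built-in relations.
\item[(b)] $\DIST\subseteq\POS^*$.
\item[(c)] $\PP\subseteq\NP/\poly$.
\end{enumerate}
The equivalence remains true if (a) and (b) are restricted to sets of directed graphs. Without built-in relations, $\NP=\PP$ implies $\POS=\DIST=\MODE$, and $\POS=\DIST$ implies (a)--(c).
\end{Theorem}
\begin{proof}
Lemma \ref{lemma:Sufficient}(i) shows that (c) implies (a), and that $\NP=\PP$ implies $\POS=\MODE$. Both (a) and $\POS=\DIST$ clearly imply (b). It remains to derive (c) from (b) for directed graphs.

Let $K\in\coCEP$. Then $\cV(K)\in\DIST$ by Lemma \ref{lemma:Sufficient}(ii), and so $\cV(K)\in\POS^*$. By Lemma \ref{lemma:Necessary}, at each length either $K$ or its complement has a nondeterministic circuit of polynomial size. We use this twice.

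First, it gives $\CEP\subseteq\PT^{\NP}/\poly$. By (F1), it follows that $\PP\subseteq\Sigma_2/\poly$.

Second, let $L\in\Sigma_2$. By (F5), the characteristic function of $L^\pm$ is $z\mapsto g(z,a_{|z|})$ for some $g\in\GapP$. Take $K=\{(z,a):g(z,a)\neq0\}$, and fix $a=a_{|z|}$ in the circuits obtained above. At each length, either $L^\pm$ or its complement has a nondeterministic circuit of polynomial size. Hence $L\in\NP/\poly$.

Together these give $\PP\subseteq\Sigma_2/\poly\subseteq\NP/\poly$.
\end{proof}

Statement (c) collapses the polynomial hierarchy \cite{Yap}. Thus $\POS\subsetneq\DIST$ if $\PH$ is infinite, and $\DIST\subsetneq\MODE$ if $\PH^{\PP}$ is infinite.

The first part of Lemma \ref{lemma:Necessary} uses only that the posterior is a monotone ratio of two $\numP/\poly$ functions. It therefore applies to every sequence of propositional Bayesian networks with rational descriptions of polynomial size. Recall that the decision version of marginal MAP is $\NP^{\PP}$-complete \cite{PD}. So unless MAP reduces nonuniformly to a single threshold query about a marginal, some fixed first-order specification makes monotone decisions that no such sequence reproduces with monotone posteriors.

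\section{Lyndon's theorem fails at every hidden arity $k\geq2$}\label{section:Arity}

The {\em hidden arity} of a specification is the largest arity of its hidden roots. Bounding it limits the number of latent random variables. It does not limit the quantifier depth or the arity of defined predicates.

Let the input vocabulary consist of three predicates $R_1,R_2,R_3$ of arity $r\geq1$. Let $\mathcal{M}_r$ be the set of structures in which at least two of these relations contain more than half of all $r$-tuples. This set is monotone and in $\PT$, so some positive specification accepts it.

\begin{Theorem}\label{theorem:Arity}
For every $r$, the set $\mathcal{M}_r$ is accepted by a specification of hidden arity $2$, without built-in relations. Every specification with a monotone posterior that accepts $\mathcal{M}_r$, even with built-in relations and arbitrary conditioning, has hidden arity at least $r/3$.
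\end{Theorem}
\begin{proof}
For the first claim, let $g_i=4|R_i|-2n^r-1$. This odd integer is positive exactly when $R_i$ contains more than half of the tuples. Take $P$ and $Q$ from (F3) with $q=2$ and $b=O(\log n)$. Then
\[
F=\sum_{i=1}^3P(g_i)\prod_{j\neq i}Q(g_j)
\]
is positive exactly on $\mathcal{M}_r$, because $F/\prod_jQ(g_j)$ is within $3/4$ of the odd integer $\sum_i\mathrm{sgn}(g_i)$.

Each $g_i$ is the number of accepting runs minus the number of rejecting runs of a nondeterministic machine that guesses one tuple and looks it up. By the constructions for sums and products in (F1), the same holds for $F$, with a machine that runs in time polylogarithmic in $n$. This machine receives $n$ in binary and has random access to the relations.

Use two binary hidden roots for a linear order and its $\mathsf{BIT}$ relation. Given the order, a first-order sentence determines $\mathsf{BIT}$ uniquely by describing binary incrementation. For large $n$, the tableau of a run fits into a fixed number of unary predicates, in a unique way if unused positions are left empty. A first-order sentence with order and $\mathsf{BIT}$ checks the tableau, including the addresses of its lookups \cite{Immerman}. Use (\ref{equation:Query}) with $\psi^+$ and $\psi^-$ describing accepting and rejecting runs. On the finitely many smaller domain sizes, define $A$ directly by a first-order sentence.

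For the second claim, suppose that the hidden arity is $k<r/3$. Let $n$ be large, put $N=n^r$, and let $m=O(n^k)$ be the number of groundings of hidden roots. Apply Lemma \ref{lemma:Voters} with $s$ the strict majority function on $N$ bits. This fixes two of the relations and gives a function $\Delta$ of the third.

For each hidden configuration, the truth values of $B$ and of $A\wedge B$ are computed from that relation by circuits of fixed depth and polynomial size. By (\ref{equation:Ratio}), $Z$ is a nonnegative linear combination of these $2^{m+1}$ Boolean functions, and $G=Z\Delta$ is a linear combination of them.

Apply (F6) with $\rho=1/(2\lambda)$ and $d=m+3$. With probability at least $3/4$, all the restricted functions have decision trees of depth less than $d$. With probability tending to $1$, the number $M$ of free variables is at least $\rho N/2$, and the numbers of variables fixed to $0$ and to $1$ differ by at most $N^{2/3}=o(M)$. Fix a restriction with all these properties. Since $3k<r$, we have $d^3=o(M)$.

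Let $Z_j$ and $G_j$ be the averages of $Z$ and $G$ over the assignments that give the value $1$ to exactly $j$ free variables. In case (ii) of Lemma \ref{lemma:Voters}, count the value $0$ instead. In both cases there is an integer $j_0\in[0.4M,0.6M]$ such that
\begin{equation}\label{equation:Jump}
0\leq G_j\leq tZ_j\quad\text{for }j<j_0,\qquad\qquad G_{j_0}\geq2tZ_{j_0}>0.
\end{equation}
The average of a conjunction of at most $d$ literals is a nonnegative multiple of
\[
j(j-1)\cdots(j-a+1)\cdot(M-j)(M-j-1)\cdots(M-j-b+1)
\]
for some $a+b\leq d$. Hence $G_j$ is a polynomial in $j$ of degree at most $d$, and $Z_j$ is a nonnegative combination of such products.

For $j\in[0.3M,0.7M]$, passing from $j$ to $j+1$ multiplies such a product by
\[
\frac{j+1}{j+1-a}\cdot\frac{M-j-b}{M-j}\in\bigl[e^{-4d/M},e^{4d/M}\bigr].
\]
Put $w=\lfloor M/(40d)\rfloor$. It follows that $Z_j\leq e^{0.1}Z_{j_0}<1.2\,Z_{j_0}$ for $j_0-w\leq j<j_0$. By (\ref{equation:Jump}), for these $j$ we have $0\leq G_j\leq0.6\,G_{j_0}$.

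Now (F7) applies with $v=G_{j_0}$ and $c=0.4\,v$, and gives $d^2\geq2w/7$. Thus $d^3=\Omega(M)$, a contradiction.
\end{proof}

For $k\geq2$, the set $\mathcal{M}_{3k+1}$ is therefore monotone and accepted within hidden arity $k$. No specification within that arity accepts it with a monotone posterior, and in particular no positive one does.

Two questions remain open here. Without built-in relations, our necessary and sufficient conditions for $\MODE=\DIST$ and for $\MODE=\POS$ differ by polynomial advice, and we do not know an exact uniform condition for either. We also do not know whether the conditions of Theorem \ref{theorem:Dist} collapse the whole counting hierarchy.

\begin{thebibliography}{99}

\bibitem{Aaronson}
S. Aaronson.
\newblock Quantum computing, postselection, and probabilistic polynomial-time.
\newblock {\em Proceedings of the Royal Society A}, 461, 2005.

\bibitem{AG}
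M. Ajtai and Y. Gurevich.
\newblock Monotone versus positive.
\newblock {\em Journal of the ACM}, 34, 1987.

\bibitem{BF}
D. Beaver and J. Feigenbaum.
\newblock Hiding instances in multioracle queries.
\newblock In {\em Symposium on Theoretical Aspects of Computer Science}, 1990.

\bibitem{Beigel}
R. Beigel.
\newblock Perceptrons, PP, and the polynomial hierarchy.
\newblock {\em Computational Complexity}, 4, 1994.

\bibitem{BRS}
R. Beigel, N. Reingold and D. Spielman.
\newblock PP is closed under intersection.
\newblock {\em Journal of Computer and System Sciences}, 50, 1995.

\bibitem{Cozman}
F. G. Cozman.
\newblock First-order Bayesian network specifications capture the complexity class PP.
\newblock arXiv:1609.03437, 2016.

\bibitem{CM18}
F. G. Cozman and D. D. Mau\'a.
\newblock The complexity of Bayesian networks specified by propositional and relational languages.
\newblock {\em Artificial Intelligence}, 262, 2018. arXiv:1612.01120.

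\bibitem{CM19}
F. G. Cozman and D. D. Mau\'a.
\newblock The finite model theory of Bayesian network specifications: descriptive complexity and zero/one laws.
\newblock {\em International Journal of Approximate Reasoning}, 110, 2019.

\bibitem{FF}
J. Feigenbaum and L. Fortnow.
\newblock Random-self-reducibility of complete sets.
\newblock {\em SIAM Journal on Computing}, 22, 1993.

\bibitem{FFK}
S. Fenner, L. Fortnow and S. Kurtz.
\newblock Gap-definable counting classes.
\newblock {\em Journal of Computer and System Sciences}, 48, 1994.

\bibitem{FR}
L. Fortnow and N. Reingold.
\newblock PP is closed under truth-table reductions.
\newblock {\em Information and Computation}, 124, 1996.

\bibitem{GBF}
L. C. van der Gaag, H. L. Bodlaender and A. Feelders.
\newblock Monotonicity in Bayesian networks.
\newblock In {\em Uncertainty in Artificial Intelligence}, 2004.

\bibitem{GS}
S. Goldwasser and M. Sipser.
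\newblock Private coins versus public coins in interactive proof systems.
\newblock In {\em ACM Symposium on Theory of Computing}, 1986.

\bibitem{HMS}
P. Harsha, T. Molli and A. Shankar.
\newblock Criticality of $\mathrm{AC}^0$-formulae.
\newblock In {\em Computational Complexity Conference}, 2023.

\bibitem{Hastad}
J. H{\aa}stad.
\newblock On the correlation of parity and small-depth circuits.
\newblock {\em SIAM Journal on Computing}, 43, 2014.

\bibitem{Immerman}
N. Immerman.
\newblock {\em Descriptive Complexity}, Springer, 1999.

\bibitem{Kuperberg}
G. Kuperberg.
\newblock How hard is it to approximate the Jones polynomial?
\newblock {\em Theory of Computing}, 11, 2015.

\bibitem{NS}
N. Nisan and M. Szegedy.
\newblock On the degree of Boolean functions as real polynomials.
\newblock {\em Computational Complexity}, 4, 1994.

\bibitem{PD}
J. D. Park and A. Darwiche.
\newblock Complexity results and approximation strategies for MAP explanations.
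\newblock {\em Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{SST}
S. Saluja, K. V. Subrahmanyam and M. N. Thakur.
\newblock Descriptive complexity of \#P functions.
\newblock {\em Journal of Computer and System Sciences}, 50, 1995.

\bibitem{SU}
R. Shaltiel and C. Umans.
\newblock Pseudorandomness for approximate counting and sampling.
\newblock {\em Computational Complexity}, 15, 2006.

\bibitem{Sherstov}
A. A. Sherstov.
\newblock The intersection of two halfspaces has high threshold degree.
\newblock {\em SIAM Journal on Computing}, 42, 2013.

\bibitem{Stewart}
I. A. Stewart.
\newblock Logical description of monotone NP problems.
\newblock {\em Journal of Logic and Computation}, 4, 1994.

\bibitem{Stockmeyer}
L. Stockmeyer.
\newblock On approximation algorithms for \#P.
\newblock {\em SIAM Journal on Computing}, 14, 1985.

\bibitem{Tarui}
J. Tarui.
\newblock Probabilistic polynomials, $\mathrm{AC}^0$ functions and the polynomial-time hierarchy.
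\newblock {\em Theoretical Computer Science}, 113, 1993.

\bibitem{TO}
S. Toda and M. Ogiwara.
\newblock Counting classes are at least as hard as the polynomial-time hierarchy.
\newblock {\em SIAM Journal on Computing}, 21, 1992.

\bibitem{Toran}
J. Tor\'an.
\newblock Complexity classes defined by counting quantifiers.
\newblock {\em Journal of the ACM}, 38, 1991.

\bibitem{Vyalyi}
M. Vyalyi.
\newblock QMA = PP implies that PP contains PH.
\newblock {\em Electronic Colloquium on Computational Complexity}, TR03-021, 2003.

\bibitem{Wellman}
M. P. Wellman.
\newblock Fundamental concepts of qualitative probabilistic networks.
\newblock {\em Artificial Intelligence}, 44, 1990.

\bibitem{Yap}
C. K. Yap.
\newblock Some consequences of non-uniform conditions on uniform classes.
\newblock {\em Theoretical Computer Science}, 26, 1983.

\bibitem{Zachos}
S. Zachos.
\newblock Probabilistic quantifiers and games.
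\newblock {\em Journal of Computer and System Sciences}, 36, 1988.

\end{thebibliography}
\end{document}
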